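# SHARPNESS OF THE CONVEX RATE OF GRADIENT DESCENT FOR MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** For convex objectives with $L$-Lipschitz gradients, Fliege, Vaz, and Vicente studied the scalarization defined by the averaged multipliers of multiobjective gradient descent. They bounded its gap after $k$ steps by $R^2/(2tk)$, where $t$ bounds the stepsizes from below and $R$ is the distance from the starting point to the limit. For one objective and a constant stepsize $t\le 1/L$, this bound can be halved, and the rate is linear on quadratics.

We show that both improvements are lost with $m\ge2$ objectives, and we determine what remains of them for a constant stepsize $t\le1/L$ and bounded iterates. For fixed $tL$, the worst-case gap is $\frac{R^2}{2tk}\big(1-\frac{2+o(1)}{\ln k}\big)$, already for two objectives in the plane. On a fixed problem with $m$ convex quadratics, the distance to the limit is $O(k^{-1/(2^m-2)})$. This exponent is attained by $m$ linear least-squares objectives from a suitable starting point.

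**Keywords:** Multiobjective optimization, gradient descent, lower bounds, implicit scalarization, Łojasiewicz inequality.

**Math. Subject Classification (2020):** 90C29, 90C25, 90C60.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x)\equiv(f_1(x),\dots,f_m(x)),$$

in which every $f_i$ is convex and has an $L$-Lipschitz gradient. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^m$, write $f_\lambda=\sum_i\lambda_if_i$. The gradient method of Fliege and Svaiter [4] moves from $x^k$ along $-\nabla f_{\lambda^k}(x^k)$, where the multiplier $\lambda^k\in\Lambda$ makes this vector as short as possible.

Fliege, Vaz, and Vicente [5, Theorem 4.1] measured progress towards the limit $x^*$ by averaging the multipliers. For their backtracking scheme, whose stepsizes are at least $t$, they proved that

$$G_k\;\equiv\;\frac1k\sum_{l=0}^{k-1}\big(f_{\lambda^l}(x^k)-f_{\lambda^l}(x^*)\big)\;\le\;\frac{R^2}{2tk},\qquad R=\|x^0-x^*\|.\tag{1}$$

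The same bound holds for a constant stepsize $t\le1/L$. Bounds of this form, with the same factor $1/2$, were later given for the proximal gradient method (Tanabe, Fukuda, and Yamashita [10]) and for other gradient aggregation rules (Hu, Ho, and Yu [6]). A rate of $1/k^2$ is available for a method with a different subproblem [11]. The lower bounds of Sampaio [8] lift single-objective instances, so they do not distinguish one objective from several.

When $m=1$ and the stepsize is a constant $t\le1/L$, the bound (1) can be improved in two ways. First, Drori and Teboulle [2] showed that the exact worst case is $LR^2/(4tLk+2)$, less than half of (1). Second, on a fixed convex quadratic with a minimizer, the method converges linearly. Sublinear behavior on a single such quadratic requires infinite dimension (see Siegel and Wojtowytsch [9]).

We ask how much of these improvements survives when $m\ge2$, for a constant stepsize $t\le 1/L$ and bounded iterates.

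Section 3 treats the constant. For fixed $tL$, we show that the worst case of $2tkG_k/R^2$ is

$$1-\frac2{\ln k}+O\!\left(\frac{\ln\ln k}{\ln^2k}\right).$$

Thus the factor $1/2$ in (1) cannot be replaced by a smaller constant. Asymptotically, a second objective doubles the worst case, and further objectives add nothing.

Section 4 treats the exponent. On a fixed problem with $m$ convex quadratics, the iterates converge at the rate $k^{-1/(2^m-2)}$, and a least-squares example with a suitable starting point attains this rate. In that example the gap of every scalarization, including $G_k$, is at least of order $k^{-1-1/(2^{m-1}-1)}$. Hence no exponent larger than one is valid for all $m$, even for quadratics and with a problem-dependent constant.

Both examples can be realized as runs of the backtracking scheme of [5], and they satisfy all the assumptions made there.

## 2. Pareto criticality and the gradient method

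Let $g(x)$ be the element of least norm in the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. Then $-g(x)$ is the steepest descent direction, $x$ is Pareto critical exactly when $g(x)=0$, and $g$ is continuous [4, Lemma 1]. Since $g(x)$ is the projection of the origin onto a convex set,

$$\nabla f_\lambda(x)^\top g(x)\ge\|g(x)\|^2\qquad\text{for all }\lambda\in\Lambda.\tag{2}$$

**Algorithm 1** Gradient descent with constant stepsize

1. Choose $t\in(0,1/L]$ and $x^0\in\mathbb R^n$.
2. For $k=0,1,\dots$, take any $\lambda^k\in\Lambda$ with $\nabla f_{\lambda^k}(x^k)=g(x^k)$, and set $x^{k+1}=x^k-t\,g(x^k)$.

Replacing $F$ by $tF$ and the stepsize by one changes neither the iterates nor the multipliers. **From now on, $t=1$ and $0<L\le1$.** We abbreviate $g^k=g(x^k)$ and $\psi_k=f_{\lambda^k}$.

**Remark 2.1.** Algorithm 2 of [5] has a parameter $\gamma\in(0,1)$. If $L\le\gamma/2$, it always accepts the unit step, and the stepsize bound $t_{\min}$ used in [5] equals one. It then coincides with Algorithm 1. Our examples are built for every $L\in(0,1]$, so they apply to that algorithm for every $\gamma$.

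Every $\psi=f_\lambda$ is convex with a $1$-Lipschitz gradient, and so [7, Theorem 2.1.5]

$$\psi(x)\ge\psi(y)+\nabla\psi(y)^\top(x-y)+\tfrac12\|\nabla\psi(x)-\nabla\psi(y)\|^2.\tag{3}$$

The next lemma collects the usual descent estimates (compare [3, 5]), keeping two terms that are normally discarded.

**Lemma 2.1.** *Algorithm 1 has the following properties.*

*(a) For $\psi=f_\lambda$ with $\lambda\in\Lambda$, and $\Delta=\nabla\psi(x^k)-\nabla\psi(x^{k+1})$,*

$$2\big(\psi(x^k)-\psi(x^{k+1})\big)\ge\|g^k\|^2+\|g^k-\Delta\|^2.$$

*(b) For every $z\in\mathbb R^n$,*

$$2\big(\psi_k(x^{k+1})-\psi_k(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-\|\nabla\psi_k(x^{k+1})\|^2.$$

*(c) $\|g^{k+1}\|\le\|g^k\|$.*

*(d) If $\{x^k\}$ is bounded, it converges to a Pareto critical point $x^*$. Moreover, $F(x^*)\le F(x^k)$ for all $k$, and $\|x^k-x^*\|$ is nonincreasing.*

*Proof:* By (3) and (2),

$$\psi(x^k)-\psi(x^{k+1})\ge\|g^k\|^2-\Delta^\top g^k+\tfrac12\|\Delta\|^2,$$

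which is (a).

Now take $\psi=\psi_k$, so that $g^k-\Delta=\nabla\psi_k(x^{k+1})$. Convexity gives

$$2\big(\psi_k(x^k)-\psi_k(z)\big)\le2(g^k)^\top(x^k-z)=\|x^k-z\|^2-\|x^{k+1}-z\|^2+\|g^k\|^2.$$

Subtracting (a) yields (b).

Adding (3) to the same inequality with $x$ and $y$ exchanged gives $\|\Delta\|^2\le\Delta^\top g^k$. Hence $\|g^{k+1}\|\le\|g^k-\Delta\|\le\|g^k\|$, which is (c).

Finally, by (a), a limit point $x^*$ satisfies $F(x^*)\le F(x^k)$ for all $k$. By (b), the distance to $x^*$ is nonincreasing, and so it tends to zero. Then $g^k=x^k-x^{k+1}\to0$ and $g(x^*)=0$. ∎

## 3. The worst case for convex objectives

We start with the lower bound. In our example the first $k$ iterates lie on the line $x_2=1$, their steps have harmonic lengths, and the limit is the origin. The two objectives differ by a multiple of $x_2$. The early scalarizations therefore keep most of their gap until the iterates leave the line.

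Fix $k\ge1$ and put $N=(3+\ln k)^2/L$. For $j=0,\dots,k$, define

$$a_j=\frac1{N+j},\qquad w_j=\sum_{i=j}^{k-1}a_i,\qquad\alpha_j=L(1+w_j)-a_j>0,$$

and let $S=w_0$. Then

$$a_j-a_{j+1}=a_ja_{j+1},\qquad\ln(k/N)\le S\le1+\ln k,\qquad(1+S)^2\le LN-1.\tag{4}$$

Define positive numbers $\beta_j$ backwards by

$$\beta_k=L,\qquad\beta_j^2=\beta_{j+1}^2+(\alpha_j+\alpha_{j+1})(a_j-a_{j+1}),\tag{5}$$

and set $\sigma_j=\beta_j-L$. Thus $\sigma_0>\sigma_1>\dots>\sigma_k=0$.

**Lemma 3.1.** *There is a convex increasing function $E:\mathbb R\to\mathbb R$ with $E(0)<0$ such that $E(a_j)=\sigma_j$ and $\alpha_j/\beta_j\in\partial E(a_j)$ for $j=0,\dots,k$.*

*Proof:* By (4) and (5), for $j<k$,

$$\frac{\alpha_j^2-\alpha_{j+1}^2}{\beta_j^2-\beta_{j+1}^2}=\frac{\alpha_j-\alpha_{j+1}}{a_j-a_{j+1}}=\frac L{a_{j+1}}-1\ge(1+S)^2\ge\frac{\alpha_{j+1}^2}{\beta_{j+1}^2}.$$

It follows that $\alpha_j/\beta_j\ge\alpha_{j+1}/\beta_{j+1}$.

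Let $E$ interpolate the points $(a_j,\sigma_j)$ linearly. Extend it with slope $\alpha_k/\beta_k$ to the left of $a_k$, and with slope $\alpha_0/\beta_0$ to the right of $a_0$. By (5), its slope on $[a_{j+1},a_j]$ is

$$\frac{\alpha_j+\alpha_{j+1}}{\beta_j+\beta_{j+1}}\in\left[\frac{\alpha_{j+1}}{\beta_{j+1}},\frac{\alpha_j}{\beta_j}\right].$$

So $E$ is convex, strictly increasing, and has the stated subgradients. Also $E(0)<E(a_k)=0$. ∎

**Lemma 3.2.** *One has $\sum_{j=0}^{k-1}\sigma_j\ge S^2/2-2$.*

*Proof:* Let $\rho=1-3/(2LN)>0$. Since $\alpha_i+\alpha_{i+1}=2L(1+w_i)-La_i-a_i-a_{i+1}$,

$$2\rho L(1+w_i)\le\alpha_i+\alpha_{i+1}\le2L(1+w_i).$$

By (4), $(1+w_i)(a_i-a_{i+1})=a_iw_i-a_{i+1}w_{i+1}$. Summing (5) from $j$ to $k-1$ therefore gives

$$2\rho La_jw_j\;\le\;\beta_j^2-L^2=2L\sigma_j+\sigma_j^2\;\le\;2La_jw_j.$$

The right inequality gives $\sigma_j\le a_jS$. The left one then gives $\sigma_j\ge\rho a_jw_j-a_j^2S^2/(2L)$.

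Now $2a_jw_j\ge w_j^2-w_{j+1}^2$ and $\sum_ja_j^2\le2/N$. Hence

$$\sum_{j=0}^{k-1}\sigma_j\ge\frac{\rho S^2}2-\frac{S^2}{LN}=\frac{S^2}2-\frac{7S^2}{4LN},$$

and $S^2\le LN$ by (4). ∎

**Theorem 3.1.** *For every $k\ge1$ and $L\in(0,1]$, there are two convex functions on $\mathbb R^2$ with $L$-Lipschitz gradients and a noncritical point $x^0$ with the following properties. The set $\{x:F(x)\le F(x^0)\}$ is bounded, the iterates and multipliers of Algorithm 1 converge, and*

$$G_k\;\ge\;\frac{R^2}{2k}\cdot\frac{S^2-4}{S^2+2S+2}.$$

*Proof:* Let $P=\{p\in\mathbb R^2:p_2+E(p_1)\le0\}$. This closed convex set has the origin in its interior. Its outer normal vectors are componentwise nonnegative, because $E$ is increasing. Define

$$f_1(x)=\max_{p\in P}\Big\{p^\top x-\frac{\|p\|^2}{2L}\Big\},\qquad f_2(x)=f_1(x)+\sigma_0x_2.$$

(Prescribing gradients through a conjugate function is a standard device in worst-case analysis [12].) The gradient $\nabla f_1(x)$ is the projection of $Lx$ onto $P$. So both functions are convex with $L$-Lipschitz gradients. Since $P$ contains a ball around the origin, $f_1\ge0=f_1(0)$ and $f_1$ has bounded level sets.

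*The first $k$ steps.* Put $v^j=(1+w_j,1)$ and $p^j=(a_j,-\sigma_j)$. By Lemma 3.1, $p^j\in P$ and $Lv^j-p^j=(\alpha_j,\beta_j)$ is normal to $P$ at $p^j$. Hence $\nabla f_1(v^j)=p^j$.

The convex hull of the two gradients at $v^j$ is thus $\{a_j\}\times[-\sigma_j,\sigma_0-\sigma_j]$, and $g(v^j)=(a_j,0)$. Starting from $x^0=v^0$, we obtain

$$x^j=v^j,\qquad\psi_j(x)=f_1(x)+\sigma_jx_2,\qquad j=0,\dots,k.\tag{6}$$

*The limit.* Let $x\ge0$ and $p=\nabla f_1(x)$. The vector $Lx-p$ is normal to $P$, so $p\le Lx\le x$. The first component of $g(x)$ is $p_1$, and the second is at most $\max\{p_2,0\}$. Hence $x-g(x)\ge0$, and all iterates are nonnegative.

By Lemma 2.1, the iterates converge to a critical point $x^*\ge0$. Criticality means that $p=\nabla f_1(x^*)$ has $p_1=0$ and $-\sigma_0\le p_2\le0$. Since $E(0)<0$, this $p$ is interior to $P$, and so $p=Lx^*$. Thus $x^*=0$. For large $l$ we have $\nabla f_1(x^l)=Lx^l\ge0$, and therefore $\lambda^l=(1,0)$.

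*The gap.* By (6) and Lemma 3.2,

$$kG_k=kf_1(v^k)+\sum_{j=0}^{k-1}\sigma_j\ge\frac{S^2}2-2,$$

while $R^2=(1+S)^2+1$. ∎

The example falls short of (1) by a relative amount of about $2/\ln k$. We now show that every problem does. Write

$$r_j=\|x^j-x^*\|,\qquad D_{lj}=\psi_l(x^j)-\psi_l(x^{j+1}).$$

**Lemma 3.3.** *If Algorithm 1 generates a bounded sequence, then for all $k\ge1$,*

$$R^2-2kG_k\;\ge\;(R-r_1)^2+r_k^2+2\sum_{0\le l<j<k}D_{lj}.\tag{7}$$

*Moreover, for all $i,j\ge l$,*

$$\|\nabla\psi_l(x^i)-\nabla\psi_l(x^j)\|\le\frac{6R}{\sqrt{l+1}}.\tag{8}$$

*Proof:* We first claim that

$$2\big(\psi_0(x^1)-\psi_0(x^*)\big)\le R^2-r_1^2-(R-r_1)^2.$$

If $\|\nabla\psi_0(x^1)\|\ge R-r_1$, this follows from Lemma 2.1(b), since $R\ge r_1$. Otherwise, convexity bounds the left side by $2(R-r_1)r_1$, which equals the right side.

For $l\ge1$, Lemma 2.1(b) gives $2(\psi_l(x^{l+1})-\psi_l(x^*))\le r_l^2-r_{l+1}^2$. Summing over $l<k$ and using $\psi_l(x^k)=\psi_l(x^{l+1})-\sum_{l<j<k}D_{lj}$ proves (7).

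Since $G_k\ge0$ and $2D_{lj}\ge\|g^j\|^2$, inequality (7) implies $\sum_{j\ge1}j\|g^j\|^2\le R^2$. With Lemma 2.1(c), this gives $\|g^l\|\le2R/(l+1)$ for $l\ge1$. The same bound holds for $l=0$, because some $\nabla f_\lambda$ vanishes at $x^*$, so that $\|g^0\|\le\|\nabla f_\lambda(x^0)\|\le R$.

For $j\ge l$ we have $\psi_l(x^j)\le\psi_l(x^l)$ and $\|x^j-x^l\|\le2R$. Then (3) gives

$$\|\nabla\psi_l(x^j)-g^l\|^2\le2\|g^l\|\,\|x^j-x^l\|\le\frac{8R^2}{l+1}.$$

The triangle inequality yields (8). ∎

**Theorem 3.2.** *Suppose that Algorithm 1 generates a bounded sequence. For any number of convex objectives and all integers $144\le K<k$,*

$$G_k\;\le\;\frac{R^2}{2k}\left(1-\frac{2\,(1-12/\sqrt K)^2}{\ln k+2\ln K+6}\right).$$

*Proof:* Let $c\ge0$, and let $e$ be a unit vector with $e^\top(x^K-x^k)=\|x^K-x^k\|$. Put $\Delta_{lj}=\nabla\psi_l(x^j)-\nabla\psi_l(x^{j+1})$. Apply $\|v\|^2\ge2s\,e^\top v-s^2$ with $s=c/j$ to both terms of Lemma 2.1(a). This gives

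$$2D_{lj}\ge\frac{4c}j\,e^\top g^j-\frac{2c^2}{j^2}-\frac{2c}j\,e^\top\Delta_{lj}.\tag{9}$$

For fixed $l$, let $J=\max\{K,l+1\}$. The partial sums of the $\Delta_{lj}$ telescope and are bounded by (8). Summation by parts therefore gives

$$\sum_{j=J}^{k-1}\frac{e^\top\Delta_{lj}}j\le\frac{6R}{J\sqrt{l+1}}.$$

The sum of these bounds over $l$ is at most

$$\frac{6R}K\sum_{i=1}^Ki^{-1/2}+6R\sum_{i>K}i^{-3/2}\le\frac{24R}{\sqrt K}.$$

Summing (9) over $K\le j<k$ and $0\le l<j$, we obtain

$$2\sum_{j=K}^{k-1}\sum_{l<j}D_{lj}\ge4c\|x^K-x^k\|-2c^2\ln k-\frac{48cR}{\sqrt K}.\tag{10}$$

The remaining terms on the right of (7) add up to at least $(R-r_1)^2+r_k^2+\sum_{j=1}^{K-1}j\|g^j\|^2$. Since $js^2\ge4cs-4c^2/j$, this is at least

$$4c\Big(R-r_1+r_k+\sum_{j=1}^{K-1}\|g^j\|\Big)-4c^2(3+\ln K).\tag{11}$$

By the triangle inequality, $r_1\le\sum_{j=1}^{K-1}\|g^j\|+\|x^K-x^k\|+r_k$. Adding (10) and (11) thus gives

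$$R^2-2kG_k\ge4cR\Big(1-\frac{12}{\sqrt K}\Big)-2c^2(\ln k+2\ln K+6).$$

Maximizing over $c\ge0$ finishes the proof. ∎

Let $W_m(k)$ be the supremum of $2kG_k/R^2$ over all dimensions, all problems with $m$ convex objectives with $L$-Lipschitz gradients, and all bounded runs of Algorithm 1 with $R>0$. The result of [2] reads $W_1(k)=Lk/(2Lk+1)$, which tends to $1/2$.

**Corollary 3.1.** *For fixed $L\in(0,1]$, as $k\to\infty$ and uniformly in $m\ge2$,*

$$W_m(k)=1-\frac2{\ln k}+O\!\left(\frac{\ln\ln k}{\ln^2k}\right).$$

*Proof:* For the upper bound, take $K=\lceil\ln^2k\rceil$ in Theorem 3.2. For the lower bound, use Theorem 3.1, repeating $f_2$ if $m>2$. The factor there is $1-2/S+O(S^{-2})$, and $S=\ln k+O(\ln\ln k)$ by (4). ∎

## 4. The convex quadratic case

The example of Section 3 depends on $k$. We now fix the problem and let $k$ grow. Throughout this section $m\ge2$,

$$q=2^m,$$

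and each $f_i$ is a quadratic function with Hessian $0\preceq Q_i\preceq LI$.

The main step is an inequality of Łojasiewicz type with an explicit exponent. Powers of two, and chains of constraints like $x_{i-1}\ge x_i^2$, are familiar from the error bounds of Wang and Pang [13] for convex quadratic inequalities, and they suggested our example. Those bounds involve the largest residual of a system. Here we need to bound the smallest gap in terms of $\|g(x)\|$.

**Lemma 4.1.** *For every closed ball $B$ there is $c>0$ with the following property. If $x,z\in B$ and $\delta=\min_i(f_i(x)-f_i(z))>0$, then*

$$\|g(x)\|\ge c\,\delta^{1-1/q}.$$

*Proof:* Let $D$ be the diameter of $B$, and let $M$ bound every $\|\nabla f_i\|$ on $B$. For nonempty $T\subseteq\{1,\dots,m\}$, let $P_T$ be the orthogonal projector onto the range of $\sum_{i\in T}Q_i$. This range contains the range of each $Q_i$ with $i\in T$. Hence the linear map

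$$A_T\nu=(I-P_T)\sum_{i\in T}\nu_i\nabla f_i(x),\qquad\nu\in\mathbb R^T,$$

does not depend on $x$. There are finitely many sets $T$, so we can choose $\mu,H>0$ such that, for all of them:

- $\sum_{i\in T}Q_i\succeq\mu P_T$;
- every $\nu$ is within $\ell_1$-distance $H\|A_T\nu\|$ of $\ker A_T$.

Write $g(x)=\nabla f_\lambda(x)$ with $\lambda\in\Lambda$. Relabel the objectives so that $\lambda_1\ge\dots\ge\lambda_m$, and put $\lambda_{m+1}=0$. Note that $\lambda_1\ge1/m$. Fix $j\le m$, and let $T=\{1,\dots,j\}$ and $u=\sum_{i\le j}\lambda_i\nabla f_i(x)$.

Suppose first that $\lambda_j\le2H\|u\|$. By convexity,

$$\frac\delta m\le\sum_{i\le j}\lambda_i\big(f_i(x)-f_i(z)\big)\le D\|u\|,$$

and so $\delta\lambda_j\le2mHD\|u\|^2$.

Suppose now that $\lambda_j>2H\|u\|$. Choose $\nu\in\ker A_T$ with $\sum_{i\le j}|\nu_i-\lambda_i|\le H\|u\|$. Then $\nu_i\ge\lambda_i/2$ for $i\le j$. The quadratic $h=\sum_{i\le j}\nu_if_i$ has Hessian at least $(\mu\lambda_j/2)P_T$. Its gradient at $x$ lies in the range of $P_T$ and has norm at most $(1+HM)\|u\|$. With $s=\|P_T(x-z)\|$, we get

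$$\frac\delta{2m}\le h(x)-h(z)\le(1+HM)\|u\|\,s-\frac{\mu\lambda_j}4s^2\le\frac{(1+HM)^2\|u\|^2}{\mu\lambda_j}.$$

In both cases $\delta\lambda_j$ is at most a constant times $\|u\|^2$. Also $\|u\|\le\|g(x)\|+mM\lambda_{j+1}$. So there is $C\ge mMD$, depending only on $F$ and $B$, such that $\eta=\delta/C$ satisfies

$$\max\{\|g(x)\|,\lambda_{j+1}\}\ge\sqrt{\eta\lambda_j},\qquad j=1,\dots,m.\tag{12}$$

Let $\tau_1=1/m$ and $\tau_{j+1}=\sqrt{\eta\tau_j}$. Since $\delta\le MD$, we have $\eta\le1/m$, and this sequence is nonincreasing. If $\|g(x)\|<\tau_{m+1}$, then (12) gives $\lambda_j\ge\tau_j$ for all $j\le m+1$ by induction. This contradicts $\lambda_{m+1}=0$. Therefore $\|g(x)\|\ge\tau_{m+1}=m^{-1/q}\eta^{1-1/q}$. ∎

The passage from such an inequality to rates follows a classical argument (see Attouch and Bolte [1]).

**Theorem 4.1.** *Suppose that the $m\ge2$ objectives are convex quadratics and that the iterates of Algorithm 1 lie in a closed ball $B$. There is $C$, depending only on $F$ and $B$, such that for all $k\ge2$,*

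$$\|x^k-x^*\|\le Ck^{-\frac1{q-2}},\qquad\|g^k\|\le Ck^{-\frac{q-1}{q-2}},\qquad f_{\lambda^k}(x^k)-f_{\lambda^k}(x^*)\le Ck^{-\frac q{q-2}}.$$

*Proof:* Let $\delta_k=\min_i(f_i(x^k)-f_i(x^*))\ge0$. By Lemmas 2.1(a) and 4.1,

$$\delta_k-\delta_{k+1}\ge\tfrac12\|g^k\|^2,\qquad\|g^k\|\ge c\,\delta_k^{1-1/q}.\tag{13}$$

If $\delta_k=0$, then $g^k=0$ and the iterates are constant from that point on.

Put $\theta=1-2/q>0$. As long as $\delta_{k+1}>0$, convexity of $s\mapsto s^{-\theta}$ gives

$$\delta_{k+1}^{-\theta}-\delta_k^{-\theta}\ge\theta\,\delta_k^{-\theta-1}(\delta_k-\delta_{k+1})\ge\frac{\theta c^2}2.$$

Hence $\delta_k\le(\theta c^2k/2)^{-q/(q-2)}$ for all $k\ge1$.

Concavity of $s\mapsto s^{1/q}$ and (13) give $q(\delta_k^{1/q}-\delta_{k+1}^{1/q})\ge\frac c2\|g^k\|$. Summing from $k$ onwards,

$$\|x^k-x^*\|\le\frac{2q}c\,\delta_k^{1/q},\tag{14}$$

which proves the first bound.

With $j=\lfloor k/2\rfloor$, Lemma 2.1(c) and (13) give $(k-j)\|g^k\|^2\le2\delta_j$, which proves the second. The third follows from $\psi_k(x^k)-\psi_k(x^*)\le\|g^k\|\,\|x^k-x^*\|$. ∎

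We now show that all three exponents are attained. On $\mathbb R^m$, consider

$$f_1(x)=\frac L2x_1^2,\qquad f_i(x)=\frac L2\big(x_i^2+(1-x_{i-1})^2\big),\quad i=2,\dots,m.\tag{15}$$

These are linear least-squares objectives, so gradient descent converges linearly on any fixed scalarization $f_\lambda$.

**Theorem 4.2.** *Let $m\ge2$ and $L\in(0,1]$. For the objectives (15), there are a starting point and a constant $c_0>0$ such that Algorithm 1 converges to $x^*=0$ and, for all sufficiently large $k$,*

$$\|x^k-x^*\|\ge c_0k^{-\frac1{q-2}},\qquad\|g^k\|\ge c_0k^{-\frac{q-1}{q-2}},\qquad\min_{\lambda\in\Lambda}\big(f_\lambda(x^k)-f_\lambda(x^*)\big)\ge c_0k^{-\frac q{q-2}}.$$

*In particular, $G_k\ge c_0k^{-q/(q-2)}$ for these $k$. The set $\{x:F(x)\le F(x^0)\}$ is bounded and the multipliers converge.*

*Proof:* With $\lambda_{m+1}=0$, the partial derivatives of a scalarization are

$$\partial_jf_\lambda(x)=L\big(\lambda_jx_j-\lambda_{j+1}(1-x_j)\big).\tag{16}$$

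A step therefore replaces $x_j$ by a convex combination of $x_j$, $0$, and $1$. So the cube $[0,1]^m$ is invariant.

*Critical points.* A point of the cube is critical if and only if one of its coordinates vanishes. Indeed, if $\nabla f_\lambda(x)=0$ and $j$ is the last index with $\lambda_j>0$, then (16) gives $x_j=0$. Conversely, let $j$ be the first index with $x_j=0$, and take the weights

$$\lambda_i=\prod_{l<i}x_l\prod_{i\le l<j}(1-x_l)\quad(i\le j),\qquad\lambda_i=0\quad(i>j).$$

They are nonnegative, $\lambda_j>0$, and they make all the expressions (16) vanish. Normalizing them shows that $x$ is critical.

*The starting point.* Let $\Sigma=\{x\ge0:\sum_ix_i=1\}$. For $x\in\Sigma$, let $\pi(x)$ be the limit of the run started at $x$. Each iterate depends continuously on $x$, and by Theorem 4.1 the iterates converge uniformly on $\Sigma$. Hence $\pi$ is continuous.

By the previous paragraph, $\pi(x)$ is nonnegative and has a zero coordinate, and $\pi(x)=x$ on the relative boundary of $\Sigma$. If $\pi$ never vanished, then $x\mapsto\pi(x)/\|\pi(x)\|_1$ would be a continuous retraction of $\Sigma$ onto its relative boundary. This is impossible by the no-retraction theorem. So $\pi(x^0)=0$ for some $x^0$, which must lie in the relative interior of $\Sigma$.

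The sum of the objectives is strongly convex, so the level set is bounded. By (16), the only multiplier at the origin is $(1,0,\dots,0)$, and so $\lambda^k$ converges to it.

*The rate.* Write $y_k=x^k_m$. By (16), $\{y_k\}$ is nonincreasing. Also $0<y_0<1$ and $y_k\to0$. Every iterate $x$ satisfies $F(x)\ge F(0)$, which gives

$$x_i^2\ge x_{i-1}(2-x_{i-1})\ge x_{i-1},\qquad i=2,\dots,m.$$

Thus $x_1^2\le x_m^q$. With $\delta_k$ as in the proof of Theorem 4.1, it follows that $2\delta_k\le2f_1(x^k)\le y_k^q$. By the Cauchy–Schwarz inequality and (13), for $j<k$,

$$y_j-y_k\le\sum_{l=j}^{k-1}\|g^l\|\le\sqrt{2(k-j)\delta_j}\le\sqrt{k-j}\;y_j^{q/2}.\tag{17}$$

In particular, $y_{j+1}\ge y_j-y_j^2\ge(1-y_0)y_j$.

Take $k$ so large that $2y_k<y_0$, and let $j<k$ be the last index with $y_j>2y_k$. Then (17) gives $y_j/2\le\sqrt k\,y_j^{q/2}$, that is, $y_j\ge(4k)^{-1/(q-2)}$. Consequently,

$$\|x^k\|\ge y_k\ge\frac{y_{j+1}}2\ge\frac{1-y_0}2\,(4k)^{-\frac1{q-2}}.$$

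This is the first bound. By (14), $\delta_k$ is then at least a constant times $k^{-q/(q-2)}$, which is the third. The second follows from (13). ∎

## 5. Concluding remarks

The bound of [5] is loose for one objective and essentially sharp for several. Its constant is asymptotically optimal for $m\ge2$. Its exponent cannot be raised uniformly in $m$, even on fixed least-squares problems. With five such objectives, the distance to the limit can already decay like $k^{-1/30}$.

Some questions are not settled here. Our upper bounds assume a constant stepsize. Corollary 3.1 concerns the averaged weights of [5], and other weights may admit a smaller constant. For quadratics, the matching upper bound on the gap is proved for the current weights $\lambda^k$, while for $G_k$ we proved only the lower bound. Finally, the starting point in Theorem 4.2 comes from a topological argument, and we make no claim about the rate from a generic starting point.
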